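\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\hz}{\mathsf h}
\numberwithin{equation}{section}

\begin{document}
\title{How Many Coordinates Determine the Law of the\\ $k$-th Largest Coordinate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $k$, and let $Z$ be a centered Gaussian vector in dimension $d$ with unit variances and smallest covariance eigenvalue at least $1-\rho$, where $\rho$ is bounded away from one. We ask how many coordinates of another vector must be examined jointly to certify that its $k$th largest coordinate behaves like that of $Z$. In the worst case the answer is polynomial in $\kappa=\rho\log d$. When $\kappa\to\infty$, we construct such a $Z$ and a vector with exactly the same marginals up to dimension $\kappa^{c_0}$, for an absolute constant $c_0>0$, whose $k$th largest coordinate is asymptotically separated from that of $Z$. Conversely, marginals of dimension $C\{\kappa+\log(e/\delta)\}^{14}$ determine the law within $\delta$. For $\log^{12}(dn)=o(n)$ and $d\to\infty$, the construction yields a dependent sample in which any $(\frac12\log d)^{c_0}$ component series are i.i.d.\ Gaussian over time, yet the single and double wild bootstrap tests reject a true null with probability tending to one. We also find the sharp accuracy, at central quantiles, of the orthant probabilities used in inclusion--exclusion, for orders up to $d^{1/2-a}$ and subpolynomially small $\kappa$.
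\end{abstract}

\section{Introduction}

There are two standard routes to the distribution of a high-dimensional extreme. The first compares the whole vector with a Gaussian vector. It was opened by Chernozhukov, Chetverikov and Kato (2013), and for rectangles it now gives sharp rates without covariance restrictions (Chernozhukov et al., 2026). Koike (2026) developed its second-order theory, and Ding et al.\ (2025) applied it to the $k$th largest coordinate. The second route counts exceedances and examines only a few coordinates at a time. It underlies Poisson limits under conditions of the type of Berman (1964), and it appears in recent work of Das (2026) and Shi (2026). Jirak and Peer (2027) quantify what one-dimensional marginals can achieve under weak dependence.

Song and Feng (2026) use both routes. Their second-order bootstrap expansions for the $k$th largest coordinate rest on a global argument for independent observations with Stein kernels. Their finite transfer theorem (Theorem A.1 there) instead starts from orthant probabilities of projections, whose order they truncate at $k_0\asymp\log n$. It applies to an arbitrary random vector, which makes it a natural tool for the temporally dependent data that they name as future work. However, they control the transfer only when $k_0^2\rho\log d$ is bounded, where $\rho$ bounds the correlations. Their global argument needs no weak-correlation condition. One may therefore ask whether a better use of the same projections would close this gap.

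For other reference laws, such questions are well studied. Linial and Nisan (1990) showed that for $d$ arbitrary events, intersections of order about $\sqrt d$ are necessary and sufficient to approximate the probability of the union. For independent events a bounded order suffices (Even et al., 1998). For formulas in disjunctive normal form, polylogarithmic independence of the inputs suffices (Bazzi, 2009; Razborov, 2009). Parities give lower bounds (Luby and Veli\v ckovi\'c, 1996), and Alekseev et al.\ (2025) give a counterexample for approximate independence. These Boolean examples do not carry over directly, because one Gaussian coordinate plays the part of a whole term of the formula, and it reveals a real number. F\"ollmer, Wu and Yor (2000) constructed non-Brownian processes with Brownian marginals of any fixed order. We know of no earlier lower bound for Gaussian order statistics that grows with $d$ at a fixed accuracy.

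We prove such a bound, and it shows that the gap cannot be closed. Consider fixed $k$, unit variances and smallest eigenvalue at least $1-\rho$, with $\rho$ bounded away from one, and put $\kappa=\rho\log d$. If $\kappa\to\infty$, exact knowledge of all marginals of dimension $\kappa^{c_0}$ can leave the law of the $k$th largest coordinate undetermined. For fixed $\rho$ and $d$ polynomial in $n$, projections of order $O(\log n)$ cannot guarantee any polynomial rate in Kolmogorov distance. An upper bound that involves $d$ only through $\kappa$ shows that polynomial growth is the correct form, although our two exponents are far apart.

A complementary result treats the smaller amount of information that inclusion--exclusion uses. For orders up to $d^{1/2-a}$, orthant probabilities cannot give a vanishing worst-case error unless $\kappa\to0$. When $\kappa\to0$ subpolynomially in $d$, we determine their accuracy at central quantiles, including the constant in the exponent.

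Section~\ref{sec:main} states the results and Section~\ref{sec:con} concludes. Appendices~\ref{app:A} and~\ref{app:B} contain the proofs.

\medskip
\noindent\textbf{Notation.}
For $y\in\mathbb R^d$, let $y_{[1]}\ge\dots\ge y_{[d]}$ be its ordered coordinates, and let $y_I=(y_j)_{j\in I}$. The standard normal density and distribution function are $\phi$ and $\Phi$. We put $\bPhi=1-\Phi$ and $\hz=\phi/\bPhi$. We use the standard bounds $x\le\hz(x)\le1+\max(x,0)$ and $0<\hz'<1$, which give
\begin{equation}\label{eq:hazard}
e^{-\hz(x)y-y^2/2}\le\bPhi(x+y)/\bPhi(x)\le e^{-\hz(x)y},\qquad x,y\in\mathbb R.
\end{equation}
For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a tensor, $|\cdot|_1$ is the sum of the absolute entries. Unless stated otherwise, constants $c,C$ depend only on the fixed parameters $k,\rho_0,\epsilon,a$ introduced below.

\section{Main Results}\label{sec:main}

\subsection{The order of the marginals}

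Throughout, $k\ge1$ is fixed and $d\ge k$. Let $Z\sim N(0,\Sigma)$ and $G_k(t)=\Prob(Z_{[k]}\le t)$.

\begin{assumption}\label{ass}
The matrix $\Sigma$ has unit diagonal and $\Sigma\succeq(1-\rho)I_d$. Here $0<\rho\le\rho_0$, and $\rho_0\in[1/2,1)$ is fixed.
\end{assumption}

We denote this class of matrices by $\mathcal C(d,\rho)$ and write $\kappa=\rho\log d$.

\begin{remark}
For fixed $\rho$, this is the eigenvalue condition in Assumption 2.1 of Song and Feng (2026), with unit variances. All correlations are at most $\rho$ in absolute value, so $\kappa\to0$ implies their weak-correlation Assumption 2.4.
\end{remark}

A random vector $Y$ has \emph{Gaussian marginals of order $K$} if $Y_I$ has the law of $Z_I$ whenever $|I|\le K$. Define
\[
\mathcal M_K(d,\rho)=\sup_{\Sigma\in\mathcal C(d,\rho)}\ \sup_Y\ \sup_{t\in\mathbb R}\bigl|\Prob(Y_{[k]}\le t)-G_k(t)\bigr|,
\]
where $Y$ ranges over such vectors.

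\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0\in(0,1)$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\to\infty$, there are $\Sigma\in\mathcal C(d,\rho)$, vectors $Y$ with Gaussian marginals of order $\lfloor\kappa^{c_0}\rfloor$, and thresholds $t$ such that
\[
\Prob(Z_{[1]}\le t)\to1,\qquad \Prob(Y_{[k]}\le t)\to0.
\]
\item If $\kappa\ge C$ and $1\le K\le\sqrt d$, then
\[
\mathcal M_K(d,\rho)\ge\exp\{-C(1+K\kappa^{-c_0})\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} applies to every method based on projections, because the marginals are exactly Gaussian. Fix $\rho$. If $d$ is a positive power of $n$ and $K=O(\log n)$, part (ii) gives $\mathcal M_K\ge n^{-o(1)}$. If $\log d$ is a small positive power of $n$, as Song and Feng (2026) allow, part (i) shows that even consistency requires an order polynomial in $n$. The threshold in part (ii) need not be a central quantile.

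The proof builds a Gaussian field recursively, together with a bounded perturbation that no $K$ coordinates can detect. One step doubles $K$ but weakens the effect of the perturbation on the maximum. A second step restores the effect to a fixed level, at the cost of a constant factor in $\log d$.

\begin{theorem}[Upper bound]\label{thm:upper}
If $0<\delta<1$ and $K\ge C\{\kappa+\log(e/\delta)\}^{14}$, then $\mathcal M_K(d,\rho)\le\delta$.
\end{theorem}

Theorem~\ref{thm:upper} adapts the sandwiching argument of Bazzi (2009) and Razborov (2009). It is free of the dimension when $\kappa$ is bounded. The two theorems combine as follows.

\begin{corollary}[Order of locality]\label{cor:order}
Let $K^*$ be the least $K\ge1$ with $\mathcal M_K(d,\rho)\le\delta$. If $\kappa\ge C$ and $C\le\log(1/\delta)\le d^{1/3}$, then
\[
c\,\kappa^{c_0}\log(1/\delta)\le K^*\le C\{\kappa+\log(1/\delta)\}^{14}.
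\]
Moreover, $\lim_{K\to\infty}\limsup_{d\to\infty}\mathcal M_K(d,\rho)=0$ if and only if $\kappa$ stays bounded.
\end{corollary}

\subsection{Single and double wild bootstrap}

Given data $X_1,\dots,X_n$, let $T_{n,[k]}$ be the $k$th largest coordinate of $n^{-1/2}\sum_iX_i$. Let $\hat F_{n,k}$ be the conditional distribution function of the $k$th largest coordinate of $n^{-1/2}\sum_iw_i(X_i-\bar X)$, and let $\hat c_{p,k}$ be its $p$-quantile. Let $\hat\beta_{\alpha,k}$ be the prepivoted level of Song and Feng (2026, Section 2.2). For the single and double bootstrap, we assume the multiplier conditions of their Theorems 2.1 and 2.2, respectively.

\begin{corollary}[Failure under projected assumptions]\label{cor:boot}
Fix $\alpha\in(0,1)$, and let $n,d\to\infty$ with $\log^{12}(dn)=o(n)$. There are $\Sigma\in\mathcal C(d,1/2)$ and centered, exchangeable vectors $X_1,\dots,X_n$ such that:
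\begin{enumerate}[label=(\roman*)]
\item for every $I$ with $|I|\le(\frac12\log d)^{c_0}$, the vectors $X_{1,I},\dots,X_{n,I}$ are i.i.d.\ $N(0,\Sigma_{II})$;
\item $\Prob(T_{n,[k]}>\hat c_{1-\alpha,k})\to1$ and $\Prob(T_{n,[k]}>\hat c_{\hat\beta_{\alpha,k},k})\to1$.
\end{enumerate}
\end{corollary}

The full observations are dependent, so Corollary~\ref{cor:boot} does not contradict Song and Feng (2026). Every projection in (i) satisfies their data assumptions. Hence their coverage theorems cannot be extended to time series under any mixing or regularity condition that is imposed only on projections of this order.

\subsection{Orthant probabilities and inclusion--exclusion}

Inclusion--exclusion uses only the numbers $\pi_I(t)=\Prob(Z_j>t\text{ for all }j\in I)$. We say that $Y$ has \emph{Gaussian orthants of order $K$} if
\begin{equation}\label{eq:orth}
\Prob(Y_j>t\text{ for all }j\in I)=\pi_I(t),\qquad t\in\mathbb R,\quad |I|\le K.
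\end{equation}
Fix $\epsilon\in(0,1/2)$ and let $\mathcal T=\{t:\epsilon/2\le G_k(t)\le1-\epsilon/2\}$. Define $\mathcal O_K(d,\rho)$ as $\mathcal M_K(d,\rho)$, but with $Y$ subject only to \eqref{eq:orth} and $t$ restricted to $\mathcal T$.

\begin{theorem}[Sharp accuracy of orthant probabilities]\label{thm:orth}
Fix $a\in(0,1/2)$, and let $d\to\infty$ with $K\le d^{1/2-a}$.
\begin{enumerate}[label=(\roman*)]
\item If $\liminf\kappa>0$, then $\liminf\mathcal O_K(d,\rho)>0$.
\item If $\kappa\to0$, $\ell:=\log(1/\kappa)=o(\log d)$ and $K\ge\ell/\kappa$, then
\[
\mathcal O_K(d,\rho)=\exp\Bigl\{-(1+o(1))\frac{\ell^2}{4\kappa}\Bigr\}.
\]
\end{enumerate}
The upper bound in (ii) needs only unit variances and $\max_{i\ne j}|\Sigma_{ij}|\le\rho$. If \eqref{eq:orth} holds with relative error $r\le1$, that bound holds with $Cr$ added.
\end{theorem}

The lower bound is attained by equicorrelated coordinates. Their exceedance count is approximately a lognormal mixture of Poisson laws (see Mittal and Ylvisaker, 1975), and the lognormal law is not determined by its moments (Heyde, 1963). Theorem~\ref{thm:orth} measures this indeterminacy at finite $d$. For $k=1$, the exponent $1/2$ in the restriction on $K$ cannot be increased, by Linial and Nisan (1990).

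\begin{remark}
Let $d\ge n$, $\log n\le K\le d^{1/2-a}$ and $\kappa=\theta(\log\log n)^2/\log n$, with $\theta>0$ fixed. Then $\mathcal O_K=n^{-1/(4\theta)+o(1)}$. Thus the finite transfer attains accuracy $n^{-1}$ for $\theta<1/4$, and no use of these orthant probabilities can guarantee it for $\theta>1/4$. Lemma A.10 of Song and Feng (2026), at order $k_0\asymp\log n$, covers $\kappa=O(\log^{-2}n)$.
\end{remark}

\section{Conclusion}\label{sec:con}

For fixed $k$ and under Assumption~\ref{ass}, the quantity $\kappa=\rho\log d$ decides what projections can establish. In the worst case, orthant probabilities of bounded order suffice only when $\kappa\to0$, and full marginals of bounded order suffice exactly when $\kappa=O(1)$. For large $\kappa$, the required order of the marginals grows polynomially. Our constant $c_0$ is very small, and the exponent $14$ is not optimized. The correct exponent remains open.

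\appendix
\section*{Appendices}
We first construct the undetectable perturbation and prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:boot}. We then prove the upper bound. Appendix~\ref{app:B} treats orthant probabilities.

\section{Proofs for Gaussian marginals}\label{app:A}

\subsection{Fields and witnesses}

A \emph{field} is a finite family $\xi=(\xi_x)_{x\in\mathcal I}$ of centered, jointly Gaussian variables with unit variances. Put
\[
T=\max_x\xi_x,\qquad s=(\Var\,T)^{1/2},\qquad \tilde T=(T-\E T)/s.
\]
Then $\E T\ge0$ and $0<s\le1$, the upper bound coming from the Gaussian Poincar\'e inequality. A \emph{$K$-witness} is a random variable $\Psi$ on the same probability space such that
\[
|\Psi|\le1,\qquad \E(\Psi\mid\xi_I)=0\quad\text{whenever }|I|\le K.
\]
Its \emph{strength} is $\E(\Psi\tilde T)$. Changing the probability measure by the density $1+\Psi$ preserves all marginals of order $K$. Every copy of a field is understood to carry a copy of its witness.

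We combine independent copies in two ways. Their \emph{union} lists all their coordinates. The \emph{$m$-fold sum} of copies $\xi^1,\dots,\xi^m$ is the field
\[
m^{-1/2}(\xi^1_{x_1}+\dots+\xi^m_{x_m}),\qquad (x_1,\dots,x_m)\in\mathcal I^m.
\]
Its maximum is $m^{-1/2}\sum_lT_l$, and any $K$ of its coordinates involve at most $K$ coordinates of each copy. Alternating these operations produces a hierarchical lattice of the kind studied by Derrida and Griffiths (1989). Multiplying witnesses is a standard device for approximate degree; see Bun and Thaler (2015). Below, primes refer to the new field.

\begin{lemma}[Doubling]\label{lem:double}
Suppose $\xi$ has a $K$-witness of strength at least $\eta\in(0,1]$, and $\E\tilde T^4\le M$. Then the union of two independent copies has a $(2K+1)$-witness of strength at least $\eta^3/46$. Moreover, $s'\ge\eta^3s/32$ and $\E\tilde T'^4\le32^5\eta^{-12}M$.
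\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Put $g(x)=\E(\Psi\ind\{\tilde T\le x\})$. Since $\E\Psi=0$, we have $\E(\Psi\tilde T)=-\int g$, and Chebyshev's inequality gives $|g(x)|\le x^{-2}$. Hence
\begin{equation}\label{eq:g}
\int_{|x|\le4/\eta}|g(x)|\,dx\ge\eta/2.
\end{equation}
Any $2K+1$ coordinates of the union include at most $K$ from one of the copies. By independence, $\Psi'=-\Psi_1\Psi_2$ is therefore a $(2K+1)$-witness. By \eqref{eq:g} and Cauchy--Schwarz,
\[
\E\{\Psi'\max(\tilde T_1,\tilde T_2)\}=\int g^2\ge\eta^3/32.
\]
Since $\E\Psi'=0$ and $|\Psi'|\le1$, this gives $s'\ge\E(\Psi'T')\ge\eta^3s/32$. The other assertions follow from
\[
s'^2\le\E(T'-\E T)^2\le2s^2,\qquad \E(T'-\E T')^4\le16\,\E(T'-\E T)^4\le32Ms^4.\qedhere
\]
\end{proof}

\subsection{Amplification}

The next lemma exploits the superconcentration of the maximum of independent normal variables (Chatterjee, 2014). We use the following form: the maximum of $B\ge2$ independent standard normal variables has variance at most $C/\log B$ (Boucheron and Thomas, 2012).

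\begin{lemma}[Amplification]\label{lem:amp}
There is an absolute constant $\eta_0\in(0,1/2]$ with the following property. For every $\eta\in(0,1/2]$ there are $B=B(\eta)$ and $M_0=M_0(\eta)\ge3$, and for every $M$ there is $m=m(\eta,M)$, for which the following holds.

Suppose $\xi$ has a $K$-witness of strength at least $\eta$, and $\E\tilde T^4\le M$. Then the union of $B$ independent copies of the $m$-fold sum of $\xi$ has a $K$-witness of strength at least $\eta_0$. Moreover, $s'\ge s/M_0$ and $\E\tilde T'^4\le M_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Put $u=1/\eta$ and $B=\lceil1/\bPhi(u)\rceil$. It suffices to take any sequence of admissible fields and orders $K$, indexed by $m\to\infty$, and to prove the conclusions for all large $m$. In this proof, $c$ and $C$ are absolute constants.

Using extra randomness, choose a sign $\sigma\in\{-1,1\}$ with $\E(\sigma\mid\xi,\Psi)=\theta\Psi$. Select $\theta\in(0,1]$ so that $\E(\sigma\tilde T)=\eta$. Then $\sigma$ is also a $K$-witness. Let $\bar T$ be $\tilde T$ clipped to $[-m^{1/5},m^{1/5}]$.

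\emph{Step 1: one sum.} For the $m$ copies in one sum, define
\[
w_l=\Bigl(\frac{\bar T_l}{\sqrt m},\frac{\sigma_l}{\sqrt m},\frac{\sigma_l\bar T_l}{m}\Bigr),\qquad
W=(S,D,Q)=\sum_{l=1}^mw_l,\qquad \hat S=\frac1{\sqrt m}\sum_{l=1}^m\tilde T_l.
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Put
\[
H(x,y,z)=\chi\Bigl(\frac{x-u}{\eta}\Bigr)\chi(y)\,\chi\Bigl(\frac{z-\eta}{\eta}\Bigr),\qquad
\psi=\frac1{\sqrt m}\sum_{l=1}^m\sigma_lH(W-w_l).
\]
Here $W-w_l$ does not depend on the $l$th copy. We have $|w_l|\le2m^{-3/10}$ and $\sigma_l^2=1$. Taylor's formula therefore gives, for every outcome,
\begin{equation}\label{eq:psi}
\psi=D\,H(W)-Q\,\partial_xH(W)-\partial_yH(W)+O_\eta(m^{-1/10}).
\end{equation}
The remainder includes the term $-(S/m)\partial_zH(W)$. On the support of $H$, $|y|\le1$ and $|z|\le2\eta$, while $|\partial_xH|\le\sup|\chi'|/\eta$. Thus, for large $m$,
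\begin{equation}\label{eq:psib}
|\psi|\le C_0:=2+3\sup|\chi'|,\qquad \psi=0\ \text{ if }S<u-2\eta.
\end{equation}

\emph{Step 2: the new witness.} Index the $B$ independent sums by $i$, and set
\[
\Psi'=\frac1{C_0}\sum_{i=1}^B\psi_i\prod_{i'\ne i}\ind\{S_{i'}<u-2\eta\}.
\]
By \eqref{eq:psib}, at most one summand is nonzero, so $|\Psi'|\le1$. Expand $\Psi'$ as a sum over pairs $(i,l)$. The $(i,l)$ term is $\sigma_{i,l}$ times a function of the other copies of $\xi$. Any $K$ coordinates of the new field are functions of those other copies and of at most $K$ coordinates of copy $(i,l)$. Each term therefore has conditional mean zero given these $K$ coordinates. Hence $\Psi'$ is a $K$-witness for every large $m$.

\emph{Step 3: its strength.} We have $T'=\sqrt m\,\E T+sU$, where $U=\max_i\hat S_i$. The fourth-moment bound gives
\[
\sqrt m\,\E|\tilde T-\bar T|\le Mm^{-1/10},\qquad \E\hat S^4\le3+M/m.
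\]
Thus $\hat S-S\to0$ and $Q\to\eta$ in probability. By Lyapunov's theorem, $(\hat S,D)$ converges in law to a standard bivariate normal pair $(S^\circ,D^\circ)$ with correlation $\eta$. Put
\[
H^\circ(x,y)=H(x,y,\eta),\qquad \psi^\circ=(yH^\circ-\eta\,\partial_xH^\circ-\partial_yH^\circ)(S^\circ,D^\circ).
\]
If $\psi^\circ\ne0$, then $S^\circ\ge u-\eta$. In the limit, a nonzero summand of $\Psi'$ therefore belongs to the sum that attains the maximum. By \eqref{eq:psi} and uniform integrability,
\[
\E(\Psi'U)\longrightarrow C_0^{-1}B\,\Phi(u-2\eta)^{B-1}\,\E(\psi^\circ S^\circ).
\]
Gaussian integration by parts gives $\E(\psi^\circ S^\circ)=\eta\,\E H^\circ(S^\circ,D^\circ)$.

Given $S^\circ=x$ with $|x-u|\le\eta/2$, the variable $D^\circ$ is normal with mean in $[1/2,3/2]$ and variance in $[3/4,1]$. Hence
\[
\E H^\circ(S^\circ,D^\circ)\ge c\,\eta\,\phi(u+\eta/2)\ge c\,\phi(u)/u\ge c/B.
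\]
Also $\bPhi(u-2\eta)\le\min\{1/2,C\bPhi(u)\}$ by \eqref{eq:hazard}, so $\Phi(u-2\eta)^{B-1}\ge c$. Consequently $\E(\Psi'U)\ge c\eta$ for large $m$.

On the other hand, $\Var\,U$ converges to the variance of the maximum of $B$ independent standard normal variables. This is at most $C/\log B\le C\eta^2$, since $\log B\ge u^2/2$. The strength $\E(\Psi'U)/(\Var\,U)^{1/2}$ is thus eventually at least an absolute constant $\eta_0$.

Finally, for large $m$ we have $s'/s=(\Var\,U)^{1/2}\ge\E(\Psi'U)\ge c\eta$ and $\E(U-\E U)^4\le16\,\E U^4\le64B$. We may therefore take $M_0=CB\eta^{-4}$, which does not depend on $M$.
\end{proof}

\begin{proposition}[The recursive field]\label{prop:field}
There is an absolute constant $C_1>2$ such that, for every integer $q\ge0$, some field satisfies $\log|\mathcal I|\le C_1^q$ and $s\ge C_1^{-q}$, and has a $(2^q-1)$-witness of strength at least $\eta_0$.
\end{proposition}

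\begin{proof}[Proof of Proposition~\ref{prop:field}]
Fix, in this order,
\[
\eta=\eta_0^3/46,\quad B=B(\eta),\quad M_0=M_0(\eta),\quad M=32^5\eta_0^{-12}M_0,\quad m=m(\eta,M).
\]
All are absolute constants. We maintain the additional property $\E\tilde T^4\le M_0$. For $q=0$, take one standard normal variable and its sign, whose strength is $\sqrt{2/\pi}$. To pass from $q$ to $q+1$, apply Lemma~\ref{lem:double} and then Lemma~\ref{lem:amp}. The order of the witness changes from $K$ to $2K+1$, and the bounds on strength and fourth moment are restored. The size changes from $|\mathcal I|$ to $B(2|\mathcal I|)^m$, and $s$ decreases by at most the factor $32M_0\eta_0^{-3}$.
\end{proof}

\subsection{Nondegenerate covariance and the lower bound}

Let $d^{1/3}\le d'\le d$ and $\log|\mathcal I|\le\kappa^{1/8}$. Give each $j\le d'$ a label $x(j)\in\mathcal I$, using every label $b$ or $b+1$ times. For a random vector $\xi$ indexed by $\mathcal I$, and independent standard normal variables $\zeta_j$ that are independent of $\xi$, put
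\begin{equation}\label{eq:noise}
Z_j=\sqrt\rho\,\xi_{x(j)}+\sqrt{1-\rho}\,\zeta_j,\qquad j\le d'.
\end{equation}
If $\xi$ is a field, the covariance of this vector lies in $\mathcal C(d',\rho)$. A $K$-witness for $\xi$, taken independent of the $\zeta_j$, is also a $K$-witness for \eqref{eq:noise}.

\begin{lemma}[Effect of the noise]\label{lem:noise}
Define $u$ by $b\bPhi(u)=1$. As $\kappa\to\infty$, whatever the law of $\xi$, with probability tending to one,
\[
\bigl|Z_{[i]}-\sqrt{1-\rho}\,u-\sqrt\rho\max_x\xi_x\bigr|\le C\sqrt\rho\,\kappa^{-1/4},\qquad i=1,k.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We have $u\asymp\sqrt{\log d}$. Put $y=\kappa^{1/4}$. By \eqref{eq:hazard},
\[
\Prob\bigl(\max_j\zeta_j>u+y/u\bigr)\le2|\mathcal I|e^{-y}\to0.
\]
Given $\xi$, consider the $\zeta_j$ that carry a maximizing label. The number of them above $u-y/u$ is binomial with mean at least $e^{y/2}$, because $\hz\ge u/2$ on $[u-y/u,u]$. This number is at least $k$ with probability tending to one. Finally, $y/u\le C\sqrt\rho\,\kappa^{-1/4}$.
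\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q$ be the largest integer with $C_1^q\le\kappa^{1/16}$. Take the field and witness of Proposition~\ref{prop:field}, so that $s\ge\kappa^{-1/16}$. With $c_0=\log2/(17\log C_1)$, we have $2^q-1\ge\kappa^{c_0}$ for large $\kappa$.

(i) Form the $m$-fold sum of the field, with $m=\lfloor\kappa^{1/16}\rfloor$. It has at most $\exp(\kappa^{1/8})$ coordinates. Define $Z$ from it by \eqref{eq:noise}, with $d'=d$. Let $Y$ have the law of the same vector under the density $\prod_{l\le m}(1+\Psi_l)$.

The copies remain independent, and each retains its marginals of order $2^q-1$. Hence $Y$ has Gaussian marginals of that order. Under the original measure, $m^{-1/2}\sum_lT_l$ has mean $\sqrt m\,\E T$ and variance $s^2$. Under the new measure, its mean is larger by at least $\eta_0s\sqrt m$, and its variance is at most $2s^2$. Take
\[
t=\sqrt{1-\rho}\,u+\sqrt{\rho m}\,(\E T+\eta_0s/2).
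\]
Since $\kappa^{-1/4}=o(s)$, Chebyshev's inequality and Lemma~\ref{lem:noise} prove the assertion.

(ii) Put $j=\lceil(K+1)2^{-q}\rceil$ and $d'=\lfloor d/(kj)\rfloor$. For large $\kappa$ we have $d'\ge d^{1/3}$. Apply \eqref{eq:noise} to the field itself, and call the resulting vector a group. By Lemma~\ref{lem:noise}, the maximum of a group, centered at $\sqrt{1-\rho}\,u+\sqrt\rho\,\E T$ and divided by $\sqrt\rho\,s$, differs from $\tilde T$ by a term that tends to zero in probability.

It follows from \eqref{eq:g} that, for large $\kappa$, there is a threshold
\[
t=\sqrt{1-\rho}\,u+\sqrt\rho\,(\E T+sx)\ge0,\qquad |x|\le4/\eta_0,
\]
such that the number $N$ of exceedances of $t$ in a group satisfies
\[
|\E(\Psi\ind\{N=0\})|\ge c_1:=\eta_0^2/20.
\]
Put $F(z)=\E z^N$ and $g(z)=\E(\Psi z^N)$. Then $F(0)\ge|g(0)|\ge c_1$.

Let $Z$ consist of $kj$ independent groups and of $d-kjd'<kj$ further independent standard normal variables. Its covariance lies in $\mathcal C(d,\rho)$. Let $F_*$ be the generating function of the number of exceedances among the further variables. Since $t\ge0$, we have $F_*(0)\ge2^{-kj}$.

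For $1\le i\le k$, let $Y^i$ have the law of $Z$ under the density $1+\Psi_1\cdots\Psi_{ij}$, which uses the witnesses of the first $ij$ groups. Any $K<j2^q$ coordinates include fewer than $2^q$ from one of these groups. Thus $Y^i$ has Gaussian marginals of order $K$. Writing $[z^{k-1}]$ for a power-series coefficient, we have
\[
\Prob(Y^i_{[k]}\le t)-G_k(t)
=[z^{k-1}]\frac{g(z)^{ij}F(z)^{(k-i)j}F_*(z)}{1-z}
=g(0)^{ij}F(0)^{(k-i)j}F_*(0)\,p(i).
\]
Here
\[
p(i)=[z^{k-1}]\frac{\Theta(z)^i\,\Xi(z)}{1-z},
\]
where $\Theta$ and $\Xi$ are $(g/F)^j$ and $F^{kj}F_*$, each normalized to have constant term one. Expanding $\Theta^i=\sum_\nu\binom i\nu(\Theta-1)^\nu$ shows that $p$ is a polynomial in $i$ of degree at most $k-1$. Also $p(0)\ge1$, since $\Xi$ has nonnegative coefficients. The $k$th difference of $p$ vanishes, so $|p(i)|\ge2^{-k}$ for some $1\le i\le k$. Therefore
\[
\mathcal M_K(d,\rho)\ge2^{-k}(c_1/2)^{kj},\qquad j\le1+2K\kappa^{-c_0}.\qedhere
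\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
Take $\Sigma,Y,t$ from Theorem~\ref{thm:lower}(i), with $\rho=1/2$. Let $U_1,\dots,U_n$ be i.i.d.\ $N(0,\Sigma)$ and independent of $Y$. Set
\[
X_i=U_i-\bar U+Y/\sqrt n.
\]
The residuals $(U_i-\bar U)_i$ are independent of $\sqrt n\,\bar U\sim N(0,\Sigma)$. Replacing $\sqrt n\,\bar U$ by $Y$ thus leaves the law of every projection in (i) unchanged.

We have $T_{n,[k]}=Y_{[k]}$. Both critical values depend on the data only through $X_i-\bar X=U_i-\bar U$, so they equal those for the Gaussian sample. That sample has a constant Stein kernel and satisfies the assumptions of Song and Feng (2026). Their results give, in probability,
\[
\sup_x|\hat F_{n,k}(x)-G_k(x)|\to0,\qquad \hat\beta_{\alpha,k}\to1-\alpha.
\]
The first limit follows from their Lemma A.12 and the first display in the proof of their Theorem A.3. The second follows from the bounds $b_-\le\hat\beta_{\alpha,k}\le b_+$ in the proof of their Theorem 2.2. Since $G_k(t)\to1$, both critical values are at most $t$ with probability tending to one. But $\Prob(Y_{[k]}>t)\to1$.
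\end{proof}

\subsection{The upper bound}

Fix $t$ and $\delta\in(0,1/2)$, and put $L=\kappa+\log(e/\delta)$. It suffices to obtain an error $C\delta$ with $K\le CL^{14}$. Write $Z=\sqrt\rho\,V+\sqrt{1-\rho}\,\zeta$, where $\zeta\sim N(0,I_d)$ is independent of $V\sim N(0,\Gamma)$, and $\Gamma$ has unit diagonal. Put
\[
A_j=\ind\{Z_j>t\},\quad N=\sum_jA_j,\quad
p_j=\bPhi\Bigl(\frac{t-\sqrt\rho\,V_j}{\sqrt{1-\rho}}\Bigr),\quad \lambda=\sum_jp_j.
\]
Write $A_I$ and $p_I$ for products over $j\in I$. Given $V$, the $A_j$ are independent with means $p_j$. Comparison with Poisson moments gives
\begin{equation}\label{eq:pois}
\E(N^\nu\mid V)\le(\lambda+\nu)^\nu,\qquad \nu=1,2,\dots.
\end{equation}

We begin with two reductions. If $t>\sqrt{2\log(d/\delta)}$, a union bound shows that both distribution functions are at least $1-\delta$. Otherwise, put
\[
p_0=\bPhi\bigl(t/\sqrt{1-\rho}\bigr),\qquad \beta=\sqrt{\rho/(1-\rho)}\;\hz\bigl(t/\sqrt{1-\rho}\bigr).
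\]
Then $\beta^2\le CL$. By \eqref{eq:hazard}, $p_j\le p_0e^{\beta V_j}$, and $p_j\ge p_0e^{-CL}$ if $V_j\ge-\sqrt{2\log(1/\delta)}$. By Markov's inequality, in any given set of coordinates the last condition holds for at least half of them, with probability at least $1-2\delta$.

Take $\Lambda=e^{C'L}$ with $C'$ large. If $dp_0>\Lambda+1$, retain only $d'$ coordinates, with $d'p_0\in[\Lambda,\Lambda+1]$. For these, $\lambda\ge4k/\delta$ with probability at least $1-2\delta$, so Chebyshev's inequality gives $\Prob(N<k)\le3\delta$. The result for the retained coordinates then bounds both of the original distribution functions by $C\delta$.

We may therefore assume that the number of coordinates is at most $e^{CL}/p_0$. It follows that
\begin{equation}\label{eq:mom}
\|\lambda\|_\nu\le e^{CL\nu},\qquad \sum_{|I|=\nu}\|p_I\|_4\le e^{CL\nu^2},\qquad \nu\ge1.
\end{equation}

Splitting according to the first $k$ exceedances gives
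\[
\ind\{N\ge k\}=\sum_{|I|=k}A_If_I,\qquad f_I=\prod_{j\in S_I}(1-A_j),\qquad S_I=\{j<\max I\}\setminus I.
\]
Define
\[
\Pi_I(z)=\prod_{j\in S_I}\{1-p_j-z(A_j-p_j)\},
\]
so that $\Pi_I(1)=f_I$. Let $g_I$ be the sum of the coefficients of $\Pi_I$ up to degree $R$. Expanding in the $A_j$ gives
\[
g_I=\sum_{J\subset S_I,\ |J|\le R}A_J\,c_{I,J}(V),\qquad
c_{I,J}=(-1)^{|J|}\sum_{i\le R-|J|}[z^i]\prod_{j\in S_I\setminus J}(1-p_j+zp_j).
\]
The last sum is a probability, so $|c_{I,J}|\le1$.

\begin{lemma}[Truncation]\label{lem:trunc}
If $R=\lceil C_2L\rceil$ with $C_2$ large, then
\[
\E\Bigl[\binom Nk\Bigl\{\sum_IA_I(f_I-g_I)\Bigr\}^2\Bigr]\le\delta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $|z|=6/5$, $\theta=11/10$ and $q_j=1-p_j$. Then
\begin{align*}
\E\bigl\{\theta^{A_j}|q_j-z(A_j-p_j)|^2\bigm| V\bigr\}
&=q_j^2+|z|^2p_jq_j+(\theta-1)p_jq_j^2|1-z|^2\\
&\le q_j(q_j+2p_j)\le1.
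\end{align*}
By Cauchy's formula, $(f_I-g_I)^2$ is at most $C(5/6)^{2R}$ times the average of $|\Pi_I|^2$ over the circle $|z|=6/5$. With $N_1=\sum_{j\in S_I}A_j$, we obtain
\[
\E\{\theta^{N_1}(f_I-g_I)^2\mid V\}\le C(5/6)^{2R}.
\]
Let $N_2=\sum_{j>\max I}A_j$. On $\{A_I=1\}$ we have $N^{2k}\le C\theta^{N_1}(k+N_2)^{2k}$. Now apply Cauchy--Schwarz to the sum over $I$, and use conditional independence, \eqref{eq:pois} and \eqref{eq:mom}. The expectation in the lemma is at most
\[
\sum_I\E\{N^{2k}A_I(f_I-g_I)^2\}\le C(5/6)^{2R}\,\E\{\lambda^k(3k+\lambda)^{2k}\}\le C(5/6)^{2R}e^{CL}.\qedhere
\]
\end{proof}

Let $\mathsf U_s$ multiply the $\nu$th Wiener chaos by $s^\nu$. By Weissler (1979), $\mathsf U_s$ is a contraction of complex Gaussian $L^4$, in every dimension, whenever $|1-s^2|\le2(1-|s|^2)$. We combine this fact with a conformal map, a device also used by Eskenazis and Ivanisvili (2020).

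\begin{lemma}[Polynomial approximation]\label{lem:poly}
For every integer $m\ge L$ and all $I,J$, there is a polynomial $\tilde c_{I,J}$ of degree at most $Cm^4L^{3/2}$ such that $\|c_{I,J}(V)-\tilde c_{I,J}(V)\|_4\le C2^R4^{-m}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Write $f=c_{I,J}$. Let $h=c/\sqrt L$ with $c$ small, and put $h'=h\sqrt{\rho/(1-\rho)}$. Then $h'\le Cc/\sqrt{\log(ed)}$. Cauchy's estimate for $\phi$ on circles of radius $2h'$ gives
\[
\sum_{i\ge1}\frac{h'^i}{i!}|\bPhi^{(i)}(x)|\le2h'\phi(x)e^{2h'|x|+2h'^2}\le\frac{\bPhi(x)}3+\frac1d.
\]
For the last inequality, use $\phi(x)\le(1+|x|)\bPhi(x)$ when $|x|\le2\sqrt{\log(ed)}$, and $\phi(x)e^{2h'|x|}\le e^{-x^2/4}$ otherwise. Hence, for $|z|=1/2$ and any set of indices,
\[
\sum_{\nu\ge0}\frac{h^\nu}{\nu!}\Bigl|\nabla^\nu\prod_j(1-p_j+zp_j)\Bigr|_1
\le\prod_j\Bigl\{1-\frac{p_j}2+\frac32\Bigl(\frac{p_j}3+\frac1d\Bigr)\Bigr\}\le e^{3/2},
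\]
where derivatives are taken in $V$. Extracting coefficients gives $|\nabla^\nu f|_1\le C2^R\nu!\,h^{-\nu}$ everywhere.

Let $\mathsf H_\tau f(v)=\E f(v+\sqrt\tau\,V')$, where $V'\sim N(0,\Gamma)$. This semigroup has generator $\frac12\langle\Gamma,\nabla^2\rangle$, and $|\Gamma_{ij}|\le1$. For $\tau=h^2/(16m^2)$,
\[
\sup\Bigl|f-\sum_{i=1}^m(-1)^{i-1}\binom mi\mathsf H_{i\tau}f\Bigr|
=\sup|(\mathrm{Id}-\mathsf H_\tau)^mf|\le\tau^m\sup|\nabla^{2m}f|_1\le C2^R4^{-m}.
\]
It remains to approximate each $\mathsf H_{i\tau}f$ within $8^{-m}$ in $L^4$. Mehler's formula gives $\mathsf H_{i\tau}f=\mathsf U_sf_i$, where $s=(1+i\tau)^{-1/2}$ and $f_i(v)=f(v/s)$. On the unit disc, define
\[
\varphi(w)=\frac{1-y}{1+y},\qquad y=\Bigl(\frac{1-w}{1+w}\Bigr)^{2/3}.
\]
Since $|\arg y|<\pi/3$, every value of $\varphi$ satisfies Weissler's condition. The Taylor coefficients of $w\mapsto\mathsf U_{\varphi(w)}f_i$ therefore have $L^4$ norm at most one. Since $\varphi(0)=0$, the $\nu$th coefficient is a real polynomial in $V$ of degree at most $\nu$.

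Finally, $s=\varphi(w)$ for some $w\in(0,1)$ with $1-w\ge c\tau^{3/2}$. Truncation at degree $D$ leaves an error of at most $C\tau^{-3/2}\exp(-cD\tau^{3/2})$. This is at most $8^{-m}$ for $D=\lceil Cm\tau^{-3/2}\rceil\le Cm^4L^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m=\lceil C_3L^3\rceil$ and put $e_{I,J}=c_{I,J}(V)-\tilde c_{I,J}(V)$. At most $(1+N)^{k+R}$ pairs $(I,J)$ have $A_{I\cup J}=1$. Cauchy--Schwarz, \eqref{eq:pois}, H\"older's inequality and \eqref{eq:mom} give
\begin{align*}
\E\Bigl[\binom Nk\Bigl(\sum_{I,J}A_{I\cup J}e_{I,J}\Bigr)^2\Bigr]
&\le\sum_{I,J}\E\bigl\{(CR+\lambda)^{2k+R}p_{I\cup J}\,e_{I,J}^2\bigr\}\\
&\le e^{CLR^2}\max_{I,J}\|e_{I,J}\|_4^2\le\delta,
\end{align*}
if $C_3$ is large. Define
\[
P=1-\sum_{I,J}A_{I\cup J}\,\E\{\tilde c_{I,J}(V)\mid Z\}.
\]
Each conditional expectation is a polynomial in $Z$ of degree at most $CL^{14}$. Thus $P$ is a function on $\mathbb R^d$, and $P=1$ wherever $N<k$. Consequently, at every point of $\mathbb R^d$,
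\[
P_-:=\Bigl\{1-\binom Nk\Bigr\}P^2\le\ind\{N<k\}\le P^2=:P_+.
\]
The preceding estimate, Lemma~\ref{lem:trunc} and conditional Jensen give
\[
\E(P_+-P_-)=\E\Bigl[\binom Nk\bigl(P-\ind\{N<k\}\bigr)^2\Bigr]\le4\delta.
\]
Both $P_+$ and $P_-$ are finite sums of integrable functions of at most $CL^{14}$ coordinates. They therefore have the same expectations under $Y$ and $Z$. Hence $\Prob(Y_{[k]}\le t)$ and $G_k(t)$ both lie in $[\E P_-,\E P_+]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
If $K^*\le\sqrt d$, rearrange Theorem~\ref{thm:lower}(ii). Otherwise, $K^*>\sqrt d\ge c\kappa^{c_0}d^{1/3}$. The remaining assertions follow from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:lower}(i) along a subsequence on which $\kappa\to\infty$.
\end{proof}

\section{Proofs for orthant probabilities}\label{app:B}

\subsection{A signed measure with vanishing moments}

\begin{lemma}\label{lem:signed}
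For all large $K$ and all $m\ge1$, there is a signed measure $\nu$ on the multiples of $k$ in $[0,2km(3K+1)^2]$ with the following properties. It annihilates all polynomials of degree at most $K$, it has $\nu(0)=1$, and for $j\ge1$,
\[
\bar\nu(j):=\sum_{i\ge j}|\nu(i)|\le C2^m\exp(-mx-ce^{x/4}),\qquad x=\log\max\Bigl\{1,\frac j{2km}\Bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:signed}]
Choose an even, nonnegative, $2\pi$-periodic function $g$ supported where $\sin^2(\theta/2)\ge3/4$, whose Fourier coefficients satisfy $\hat g(0)=1$ and $|\hat g(j)|\le Ce^{-c\sqrt{|j|}}$. A bump function of Gevrey class two has these properties. Let $g_K$ be its Fourier sum of order $K$, and put
\[
\omega(\theta)=g_K(\theta)\,\Prob\{\mathrm{Bin}(2K+1,\sin^2(\theta/2))>K\}.
\]
This is a trigonometric polynomial of degree at most $3K+1$, with a zero of order at least $2K+2$ at the origin. By Hoeffding's inequality, the second factor is at least $1-e^{-K/4}$ on the support of $g$. Hence $\sup|\omega-g|\le Ce^{-c\sqrt K}$, which gives
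\[
\hat\omega(0)\ge1/2,\qquad |\hat\omega(j)|\le Ce^{-c\sqrt{|j|}},\qquad \sum_j\hat\omega(j)j^{2i}=0\quad(0\le i\le K).
\]
Define
\[
\mathcal R(z)=\frac1{\hat\omega(0)}\sum_j\frac{\hat\omega(j)}{z-2mj^2},\qquad
\mathcal R_1(z)=\mathcal R(z)\prod_{i=1}^m(1-z/i)^{-1}.
\]
Both are $O(|z|^{-K-2})$ at infinity. Let $\nu(ki)$ be the residue of $\mathcal R_1$ at the integer $i$. The residue theorem gives the vanishing moments, and $\nu(0)=1$.

For $1\le i\le m$ we have $|\mathcal R(i)|\le C/i$, so
\[
|\nu(ki)|=|\mathcal R(i)|\,i\binom mi\le C\binom mi.
\]
For $i=2mj^2$ with $j\ge1$,
\[
|\nu(ki)|\le Ce^{-c\sqrt j}\Big/\binom{i-1}m\le Ce^{-c\sqrt j}j^{-2m}.
\]
Summing these bounds proves the lemma.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:orth}}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Until the last step, assume that $\kappa\to0$ and $\ell=o(\log d)$. Let $N_Y(t)$ count the coordinates of $Y$ above $t$.

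\emph{Step 1: upper bound.} Slepian's inequality and \eqref{eq:hazard} give, for $t>0$, $|I|=i$ and a standard normal $V$,
\[
\pi_I(t)\le\E\,\bPhi\Bigl(\frac{t-\sqrt\rho\,V}{\sqrt{1-\rho}}\Bigr)^i
\le\bPhi(t)^i\exp\Bigl\{\frac{i^2\rho\,\hz(t)^2}{2(1-\rho)}\Bigr\}.
\]
If $\lambda=d\bPhi(t)$ stays in a compact subset of $(0,\infty)$, then $\hz(t)^2\sim2\log d$. Hence, uniformly in $i$,
\begin{equation}\label{eq:fact}
\E\binom{N_Z(t)}i\le\frac{\lambda^i}{i!}\,e^{(1+o(1))\kappa i^2}.
\end{equation}
In particular, $\Var\,N_Z(t)\le\lambda+o(1)$. The inequalities of Markov and Chebyshev, with monotonicity in $t$, now show that $c\le\lambda\le C$ on $\mathcal T$.

The Bonferroni bound in Song and Feng (2026, Lemma A.1) states that, for a count $N$ and an integer $s>k$,
\[
\Bigl|\Prob(N\ge k)-\sum_{i=k}^{s-1}(-1)^{i-k}\binom{i-1}{k-1}\E\binom Ni\Bigr|\le\binom{s-1}{k-1}\E\binom Ns.
\]
Apply it to $N_Y(t)$ and $N_Z(t)$ with $s=\lfloor\ell/(2\kappa)\rfloor$. By \eqref{eq:fact}, each remainder is at most
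\[
\exp\{(1+o(1))\kappa s^2-s\log s+O(s)\}=\exp\{-(1+o(1))\ell^2/(4\kappa)\}.
\]
Under \eqref{eq:orth}, the two finite sums coincide. For the version with relative error $r$, note that $(1+o(1))\kappa i\le1+\frac23\log i$ at $i=1$ and at $i=s$, and hence in between by concavity. The two sums therefore differ by at most $r\sum_ii^kC^ii^{2i/3}/i!\le Cr$.

\emph{Step 2: Gaussian estimates for the lower bound.} We may take $K=\lfloor d^{1/2-a}\rfloor$. Let $Z_j=\sqrt\rho\,V+\sqrt{1-\rho}\,\zeta_j$, with $V$ and the $\zeta_j$ independent and standard normal. Define $u$ by $d\bPhi(u)=1$, and put $w=(\log d)^{-1/2}\ge\sqrt\rho$. Let $t_0\in\mathcal T$ be the median of $Z_{[k]}$. Since $(Z_{[k]}-\sqrt{1-\rho}\,u)/w$ is tight, $|t_0-\sqrt{1-\rho}\,u|\le Cw$.

Let $1\le j\le d^{1-a}$. The variables $U_i=\bPhi(\zeta_{[i]})$ are uniform order statistics, and $j\log(U_{j+1}/U_j)$ is standard exponential. With probability at least $1/2$, therefore,
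\[
\frac1{Cd}\le U_j\le U_{j+1}\le\frac{Cj}d,\qquad \log\frac{U_{j+1}}{U_j}\ge\frac cj.
\]
On the corresponding range, $\hz$ lies between $\hz_j:=\hz\{\bPhi^{-1}(Cj/d)\}$ and $C/w$. Moreover, $\hz_j^2\sim2\log(d/j)$ uniformly in $j$. On this event, for $|t-t_0|\le w$ and $i\in\{j,j+1\}$,
\[
\frac{|t-\sqrt{1-\rho}\,\zeta_{[i]}|}{\sqrt\rho}\le v_j:=\frac{\log j+C}{\hz_j\sqrt\rho},\qquad
\frac{\zeta_{[j]}-\zeta_{[j+1]}}{\sqrt\rho}\ge\frac cj.
\]
Let $G_j$ be the distribution function of $Z_{[j]}$. Integrating over $V$ gives, for $|t-t_0|\le w$,
\begin{equation}\label{eq:dens}
G_j'(t)\ge\frac{\phi(v_j)}{2w},\qquad \Prob\{N_Z(t)=j\}\ge\frac{c\,\phi(v_j)}j.
\end{equation}
Also $G_1(t)\ge\Prob(V\le0)\,\Prob(\zeta_{[1]}\le u-Cw)\ge c$ on this interval.

\emph{Step 3: size of the perturbation.} Take $\nu$ from Lemma~\ref{lem:signed} with $m=\lceil\ell^{3/2}/\kappa\rceil$. Since $m=d^{o(1)}$, its support lies in $[0,d^{1-a}]$ for large $d$. With $x$ as in that lemma, $\log j\le(1+o(1))\ell+x$. Also $2^m=\exp\{o(\ell^2/\kappa)\}$.

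If $x\le\ell^{3/4}$, then $\hz_j^2\sim2\log d$, so
\[
v_j^2/2+\log j\le(1+o(1))\,\ell^2/(4\kappa).
\]
If $x>\ell^{3/4}$, then $v_j^2/2+\log j\le C(\ell^2+x^2)/\kappa$. For large $d$, this is at most $mx$ when $x\le\ell^{5/4}$, and at most $ce^{x/4}$ when $x>\ell^{5/4}$. Thus we can choose
\[
\delta_0=\exp\{-(1+o(1))\ell^2/(4\kappa)\}
\]
so that $\delta_0\bar\nu(j)\le c\phi(v_j)/j$ for all $1\le j\le d^{1-a}$, with $c\le1/2$ as in \eqref{eq:dens}.

\emph{Step 4: the vector $Y$.} Put
\[
\delta(t)=\delta_0\max\{0,1-|t-t_0|/w\},\qquad F_j(t)=G_j(t)+\delta(t)\,\nu(\{0,\dots,j-1\}).
\]
Since $\nu$ has total mass zero, $|\nu(\{0,\dots,j-1\})|\le\bar\nu(j)$. By \eqref{eq:dens} and Step 3, each $F_j$ is nondecreasing, and $0\le F_1\le\dots\le F_d\le1$.

For a single uniform variable $U$, the numbers $F_1^{-1}(U)\ge\dots\ge F_d^{-1}(U)$ are therefore ordered. Let $Y$ list them in uniformly random order. For every $t$, the law of $N_Y(t)$ is that of $N_Z(t)$ plus $\delta(t)\nu$. The two counts thus have the same moments up to order $K$. By exchangeability,
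\[
\Prob(Y_j>t\text{ for all }j\in I)=\E\binom{N_Y(t)}{|I|}\Big/\binom d{|I|}=\pi_I(t),\qquad |I|\le K.
\]
On the other hand, $\Prob(Y_{[k]}\le t_0)-G_k(t_0)=\delta_0\nu(0)=\delta_0$. This proves (ii). The lower bound did not use the condition $K\ge\ell/\kappa$.

\emph{Step 5: part (i).} Suppose that $\mathcal O_K(d,\rho)\to0$ along a subsequence on which $\kappa$ is bounded below. Choose $\rho'\le\rho$ so that $\kappa'=\rho'\log d$ tends to zero slowly enough that
\[
\ell'=\log(1/\kappa')=o(\log d),\qquad \mathcal O_K(d,\rho)<\exp(-\ell'^2/\kappa').
\]
Since $\mathcal C(d,\rho')\subset\mathcal C(d,\rho)$, this contradicts the lower bound just proved.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alekseev, Y., G\"o\"os, M., Guan, Z., Maystre, G., Riazanov, A., Sokolov, D. and Yuan, W. (2025). Generalised Linial--Nisan conjecture is false for DNFs. \emph{CCC 2025}, LIPIcs 339, article 29.
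\item Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.} 38.
\item Berman, S. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35.
\item Boucheron, S. and Thomas, M. (2012). Concentration inequalities for order statistics. \emph{Electron. Commun. Probab.} 17.
\item Bun, M. and Thaler, J. (2015). Dual lower bounds for approximate degree and Markov--Bernstein inequalities. \emph{Inform. and Comput.} 243.
\item Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
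\item Das (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.
\item Derrida, B. and Griffiths, R. (1989). Directed polymers on disordered hierarchical lattices. \emph{Europhys. Lett.} 8.
\item Ding, Y., Li, Q., Shi, Y., Sun, L. and Zhang, L. (2025). Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. arXiv:2508.14400.
\item Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields} 178.
\item Even, G., Goldreich, O., Luby, M., Nisan, N. and Veli\v ckovi\'c, B. (1998). Efficient approximation of product distributions. \emph{Random Structures Algorithms} 13.
\item F\"ollmer, H., Wu, C.-T. and Yor, M. (2000). On weak Brownian motions of arbitrary order. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36.
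\item Heyde, C. (1963). On a property of the lognormal distribution. \emph{J. Roy. Statist. Soc. Ser. B} 25.
\item Jirak, M. and Peer, D. (2027). Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355.
\item Koike, Y. (2026). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
\item Linial, N. and Nisan, N. (1990). Approximate inclusion--exclusion. \emph{Combinatorica} 10.
\item Luby, M. and Veli\v ckovi\'c, B. (1996). On deterministic approximation of DNF. \emph{Algorithmica} 16.
\item Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3.
\item Razborov, A. (2009). A simple proof of Bazzi's theorem. \emph{ACM Trans. Comput. Theory} 1.
\item Shi, H. (2026). A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.
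\item Song, F. and Feng, L. (2026). High-dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.
\item Weissler, F. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss--Weierstrass semigroup. \emph{J. Funct. Anal.} 32.
\end{list}}

\end{document}
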